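# Program Synthesis for Type PDL Is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Type PDL (τPDL) describes services by their preconditions and effects and states which of them an agent can execute. Its decision procedures can verify a given composition of services, but they do not tell whether a correct composition exists. We solve this existence problem for specifications in τPDL without backward modalities. The input consists of a precondition, an agent, a goal type and, optionally, a deterministic parity automaton for non-terminating runs. Any atomic processes may be declared deterministic. The question is whether a single deterministic program, with loops and with tests of its own choosing, meets the goal in every model. We prove that this problem is ExpTime-complete for strong, weak and strong cyclic correctness. Moreover, if any strategy with arbitrary memory and finitely many monadic second-order tests meets the goal, then so does a finite flowchart whose tests are built from the closure of the input. The flowchart can be computed in exponential time. As a consequence, it is decidable whether a monadic second-order formula can choose a marked node in every binary tree that satisfies a given PDL formula.

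## 1 Introduction

Satisfiability in Propositional Dynamic Logic (PDL) is ExpTime-complete [10, 19], and it remains so for deterministic atomic programs [1]. Hartonas [12, 13] extended PDL to Type PDL (τPDL) in order to reason about services whose implementations are private. The term $\varphi\Rightarrow\psi$ denotes the type of processes with precondition $\varphi$ and effect $\psi$. The formula $\mathcal C_\imath A$ says that agent $\imath$ can execute $A$, in the spirit of the KARO framework [18]. Kritsimallis and Refanidis [15] gave an exponential-time tableau algorithm for τPDL without its backward modality.

Such an algorithm decides whether a given composite process has a given type. A client who knows only the published types of some services has an earlier question to answer. *Is there a program, built from services that the client can execute, which achieves the goal however those services are implemented?*

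The validity of a diamond formula does not answer this question. Let $a$ and $b$ be deterministic and always available. Under the precondition $\exists a^*b^*.p$, which is $\langle a^*b^*\rangle p$ in the usual notation, the goal $p$ is achieved by

$$\textbf{while } \neg\exists b^*.p \textbf{ do } a;\quad \textbf{while } \neg p \textbf{ do } b. \tag{1}$$

Under the precondition $\exists(a+b)^*.p$, the goal is again reachable in every model, but no program achieves it. Such a program would define a choice function on the infinite binary tree in monadic second-order logic (MSO), and Gurevich and Shelah [11] proved that there is none. A decision procedure has to separate these two cases, with no bound given on the tests or the memory of the program.

We give such a procedure for the language of [15]. It runs in exponential time, which is optimal, and it covers the three standard notions of correctness for nondeterministic actions [5]. When it answers positively, it returns a finite flowchart. When it answers negatively, no strategy with finitely many MSO tests works, even a non-computable one. Thus recursion, counters, and tests that use converse or fixed points do not make any further task solvable.

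The closest earlier work is that of Rosenschein [21], who formulated plan synthesis in PDL and treated loop-free plans with non-modal tests. Berardi et al. [2] use deterministic PDL to compose services that are given explicitly as finite-state machines. Loops and temporal goals are treated in reactive synthesis [6, 16], in planning with linear-time action theories [3], and for Golog programs [14]. In those settings, what the controller can observe is fixed in advance. Here the tests are part of what is sought, and trying all sets of tests in turn would give at best a semi-decision procedure. Drucker and Rabinovich [7] obtain definable strategies for games over a fixed structure with the selection property. We need one definition that works over a whole class of structures, on which selection can fail. To our knowledge, our decidability result is new even for specifications in PDL or deterministic PDL.

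The algorithm solves a finite game played on tableau steps. It uses Pratt's elimination method [19], a form of the capability rule of [15], and a focus on eventualities as in the games of Lange and Stirling [17]. Its guiding principle is that an eventuality guarantees progress to a program only while it can be fulfilled through just one action. The main work is to prove that this principle is complete. For each candidate strategy, we build a model in which all eventualities are fulfilled, but in places that the strategy does not find. The construction develops the trees with resetting levels that Carayol and Löding [4] used to reprove the Gurevich–Shelah theorem. A counting argument decides where the resets go, and it handles all eventualities and all nondeterministic runs at once.

Section 2 defines the problem and states the main theorem. Section 3 introduces Hintikka trees and turns them into models. Section 4 presents the game, the algorithm and two examples. Section 5 proves soundness, completeness and the complexity bounds. Section 6 lists questions that remain open.

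## 2 Type PDL and Preliminaries

### 2.1 Syntax and Relational Semantics

Formulas and process terms are generated by

$$\varphi ::= p\mid\neg\varphi\mid\forall A.\varphi\mid\mathcal C_\imath A,\qquad A ::= a\mid\varphi\mid\varphi\Rightarrow\varphi\mid AA\mid A+A\mid A^*.$$

Here $\forall A.\varphi$ is the box of PDL, $\exists A.\varphi$ is its dual, and a formula used as a process is a test. The Boolean connectives and the constants $\mathtt{tt},\mathtt{ff}$ are defined as usual. Terms of the forms $a$ and $\varphi\Rightarrow\psi$ are *basic*, and $\Omega$ stands for $\mathtt{tt}\Rightarrow\mathtt{tt}$.

We use the relational semantics in the equivalent form established in [15, Sections 2.3 and 3].

**Definition 2.1.** A *model* consists of a set of states, a valuation, a relation $R_a$ for each atomic process, a preorder $R_\Omega$ containing every $R_a$, and a relation $\imath(w)$ for each agent $\imath$ and state $w$. The operators of PDL have their usual meaning, and

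$$R_{\varphi\Rightarrow\psi}=\{(w,w')\in R_\Omega\mid w\not\models\varphi\text{ or }w'\models\psi\},$$

$$w\models\mathcal C_\imath A\iff R_A\subseteq\imath(w)\qquad\text{for basic }A.$$

Each $\imath(w)$ must be a union of relations of basic terms (*normality*). The remaining capability statements satisfy

$$\mathcal C_\imath\varphi\equiv\mathtt{tt},\qquad \mathcal C_\imath(AB)\equiv\mathcal C_\imath A\wedge\forall A.\mathcal C_\imath B,$$

$$\mathcal C_\imath(A+B)\equiv\mathcal C_\imath A\wedge\mathcal C_\imath B,\qquad \mathcal C_\imath A^*\equiv\forall A^*.\mathcal C_\imath A.$$

We treat these four equivalences as abbreviations. Expanding them creates only linearly many distinct subformulas. The size of an input is its number of symbols.

### 2.2 Tasks, Strategies and Programs

**Definition 2.2.** A *task* consists of:

- a *precondition* $\varphi_0$, an agent $\imath$, and a process term $B$, called the *goal type*;
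- a finite set $\mathit{Act}$ of *actions*, containing all atomic processes that occur in the task, and a subset $\mathit{Det}\subseteq\mathit{Act}$;
- an explicitly given deterministic parity automaton $\mathcal P$ over $2^\Theta\times\mathit{Act}$, where $\Theta$ is a finite set of formulas.

The automaton accepts when the greatest priority seen infinitely often is even. The task is *terminating* if $\mathcal P$ accepts nothing. Once a task is fixed, we consider only models in which $R_a$ is a partial function for every $a\in\mathit{Det}$.

An action $a$ is *enabled* where the formula $\mathit{en}_a:=\mathcal C_\imath a\wedge\exists a.\mathtt{tt}$ holds. A service $a$ with published precondition $\xi$ and effect $\theta$ is described by the conjunct $\forall\Omega.(\xi\to\mathit{en}_a\wedge\forall a.\theta)$ of $\varphi_0$. Ranging over models then means ranging over its implementations.

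**Definition 2.3.** An *MSO test* is an MSO formula with one free state variable, over the relations $R_a,R_\Omega$ and a unary predicate for each τPDL formula. A *strategy* consists of a finite set $T$ of MSO tests and an arbitrary partial function

$$f:(2^T)^+\to\mathit{Act}\cup\{\mathsf{stop}\}.$$

A *program* is a finite flowchart whose instructions branch on a τPDL formula, execute an action, stop, or fail. Every program determines a strategy.

**Definition 2.4.** A *run* of a strategy is a maximal sequence $w_0a_0w_1a_1\cdots$ in which $a_j$ is the value of $f$ on the outcomes of the tests at $w_0,\dots,w_j$, the action $a_j$ is enabled at $w_j$, and $(w_j,w_{j+1})\in R_{a_j}$. A finite run *halts* if $f$ returns $\mathsf{stop}$ at its end. A run is *successful* if either

- it halts at a state $w_n$ with $(w_0,w_n)\in R_B$, or
- it is infinite, and $\mathcal P$ accepts the sequence of pairs $(\{\theta\in\Theta\mid w_j\models\theta\},a_j)$.

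Each of three *modes* imposes a requirement on the runs from $w_0$:

- *strong*: every run is successful;
- *weak*: some run is successful;
- *strong cyclic*: every finite prefix of a run is a prefix of a successful run.

A strategy *solves* the task in a mode if it meets the requirement at every state satisfying $\varphi_0$, in every model.

**Theorem 2.5 (Main Theorem).** *In each of the three modes:*

1. *A task is solved by some strategy if and only if it is solved by some program.*
2. *Solvability is ExpTime-complete.*
3. *For a solvable task, a program that solves it can be computed in exponential time.*

**Remark 2.6.** Plain PDL is covered by adding $\forall\Omega.\bigwedge_{a\in\mathit{Act}}\mathcal C_\imath a$ to the precondition. In the resulting program, read $\Omega$ as $(\sum_{a\in\mathit{Act}}a)^*$ and every capability statement as $\mathtt{tt}$. Taking $\mathit{Det}=\mathit{Act}$ gives deterministic PDL.

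## 3 Hintikka Trees

Fix a task. Let $\Phi$ be the set of subformulas of $\varphi_0$, of $\exists B.\mathtt{tt}$, of the members of $\Theta$, and of the formulas $\mathit{en}_a$. This includes formulas that occur inside process terms. Let $L=\mathit{Act}\cup\{h\}$ be the set of *letters*, where $h$ is new. In a model we put $R_h=R_\Omega$.

For each $\forall A.\chi\in\Phi$, regard $A(\neg\chi)$ as a regular expression over basic terms and tests. Replace each of its symbols $\xi\Rightarrow\theta$ by $(\neg\xi)L^*+L^*\theta$, which defines the same relation. Take the usual Thompson automaton of the result. Its transitions are labelled by $\varepsilon$, by letters, and by members of $\Phi$ or their negations.

Let $Q$ be the disjoint union of the state sets of these automata. For $q\in Q$, let $\delta_q$ be the formula which says that some path from the current state is accepted from $q$. It has the form $\exists A_q.\mathtt{tt}$, where $A_q$ is a concatenation of subexpressions, with $\Omega$ written for $h$. The *closure* of the task is $\Phi\cup\{\delta_q\mid q\in Q\}$. It is a variant of the Fischer–Ladner closure and has polynomially many members.

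**Definition 3.1.** An *atom* $\tau$ is a pair of sets $S(\tau)\subseteq\Phi$ and $E(\tau)\subseteq Q$ such that, for formulas in $\Phi$:

- $\neg\chi\in S(\tau)$ iff $\chi\notin S(\tau)$;
- $\forall A.\chi\in S(\tau)$ iff the initial state of its automaton is not in $E(\tau)$.

The members of $E(\tau)$ are the *eventualities* of $\tau$. A transition is *silent* at $\tau$ if it is labelled by $\varepsilon$ or by a test that is true according to $S(\tau)$. A state $q$ is *fulfilled* at $\tau$ if silent transitions lead from it to an accepting state. We write $q\xrightarrow{c}_\tau q'$ if silent transitions followed by one $c$-transition lead from $q$ to $q'$.

**Definition 3.2.** Let $\tau$ be an atom. For $F\subseteq Q$, a letter $c$ and an atom $\tau'$, put

$$F\cdot(c,\tau')=\{q'\in E(\tau')\mid q\xrightarrow{c}_\tau q'\text{ for some }q\in F\}.$$

The pair $(c,\tau')$ *carries* $F$ if this set is nonempty. A *step* for $\tau$ is a set $X$ of such pairs, with at most one pair for each letter in $\mathit{Det}$, such that for all $q\in Q$,

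$$q\in E(\tau)\iff q\text{ is fulfilled at }\tau\text{ or some pair in }X\text{ carries }\{q\}. \tag{2}$$

A step is *small* if it has at most $\beta:=|L|(|Q|+1)$ pairs.

Consider a graph whose nodes are labelled by atoms and whose edges are labelled by letters. We write $S(x)$ and $E(x)$ for the components of the atom of a node $x$. A *trace* is a sequence $(x_0,q_0),\dots,(x_n,q_n)$ along a path, such that $q_j\in E(x_j)$, and $q_j\xrightarrow{c}q_{j+1}$ at the atom of $x_j$ for the letter $c$ of the edge taken. It is *fulfilling* if $q_n$ is fulfilled at $x_n$. If the edges leaving $x_n$ form a step, then by (2) the trace is fulfilling or can be prolonged.

A state $w$ of a model has an atom $\tau(w)$, which records the members of the closure that are true at $w$. It also has the step

$$X(w)=\{(c,\tau(w'))\mid c\in L,\ (w,w')\in R_c\}.$$

Each eventuality of $\tau(w)$ starts a fulfilling trace in the model.

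**Definition 3.3.** For a set $\mathbb A$ of atoms, an *edge* of $\mathbb A$ is a triple $(\tau_1,c,\tau_2)$ such that $\tau_1\in\mathbb A$ and $(c,\tau_2)$ belongs to a small step for $\tau_1$ whose atoms are all in $\mathbb A$. The edge *matches* $a$ if $c=a$. It matches $\xi\Rightarrow\theta$ if $\xi\notin S(\tau_1)$ or $\theta\in S(\tau_2)$.

The *live* atoms form the greatest set $\mathbb A$ such that, for every $\tau\in\mathbb A$:

- (L1) $\tau$ has a small step whose atoms are in $\mathbb A$.
- (L2) Each eventuality of $\tau$ starts a fulfilling trace along edges of $\mathbb A$.
- (L3) For each $\mathcal C_\jmath A\in\Phi\setminus S(\tau)$, some edge of $\mathbb A$ matches $A$ and matches no $A'$ with $\mathcal C_\jmath A'\in S(\tau)$.

The conditions are monotone in $\mathbb A$, so the greatest set exists. Condition (L3) is the capability rule of [15], stated for atoms.

**Lemma 3.4.** *The live atoms can be computed in exponential time. The atom of every state of every model is live.*

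*Proof.* There are exponentially many atoms and small steps. Start with all atoms and repeatedly delete those that violate a condition. Condition (L2) is a reachability problem in a graph of exponential size.

For the second claim, we check that the atoms of states of models satisfy (L1)–(L3). A small step inside $X(w)$ is obtained by keeping one carrier for each unfulfilled eventuality, and any one further pair of $X(w)$ may be added. This gives (L1) and (L2).

If $w\not\models\mathcal C_\jmath A$, choose $(w_1,w_2)\in R_A\setminus\jmath(w)$. Let $c=A$ if $A$ is atomic, and $c=h$ otherwise. The edge $(\tau(w_1),c,\tau(w_2))$ matches $A$. If it matches $A'$, then $(w_1,w_2)\in R_{A'}$, so $w\not\models\mathcal C_\jmath A'$. ∎

From now on, all atoms are live.

**Definition 3.5.** A *Hintikka tree* is an ordered tree, with atoms on its nodes and letters on its edges, such that at every node:

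- there are at most $2\beta$ children, and at most one for each letter in $\mathit{Det}$;
- the letters and atoms of the children form a step;
- every eventuality starts a fulfilling trace.

**Lemma 3.6.** *For every atom $\tau$ and small step $X$ for $\tau$, some Hintikka tree has $\tau$ and $X$ at its root.*

*Proof.* Start with a root expanded by $X$. Treat all pairs $(x,q)$ with $q\in E(x)$ in a fair order, including those created later. To treat $(x,q)$, prolong a trace from it until it is fulfilling or reaches an unexpanded leaf. In the second case, continue it by (L2), expanding each new node on the way by a small step that contains the required edge. After each treatment, expand all unexpanded leaves once by (L1). The limit is a Hintikka tree. ∎

Fix a forest $N$ containing one such tree for each pair $(\tau,X)$. Every edge of the set of live atoms occurs in $N$.

**Definition 3.7.** For a Hintikka tree $t$, the structure $\mathcal M(t)$ has as states the nodes of the disjoint union of $t$ and $N$. The relation $R_a$ consists of the $a$-edges, and $R_\Omega$ is the reflexive transitive closure of all edges. An atomic formula holds at $x$ iff it is in $S(x)$. Finally,

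$$\jmath(x)=\bigcup\{\widehat R_A\mid\mathcal C_\jmath A\in S(x)\},$$

where $\widehat R_a=R_a$ and $\widehat R_{\xi\Rightarrow\theta}=\{(y,y')\in R_\Omega\mid\xi\notin S(y)\text{ or }\theta\in S(y')\}$.

**Lemma 3.8.** *$\mathcal M(t)$ is a model, and a formula $\chi\in\Phi$ holds at $x$ iff $\chi\in S(x)$. Moreover, every MSO test is equivalent, at the nodes of $t$, to an MSO formula evaluated in the labelled tree $t$. This formula does not depend on $t$.*

*Proof.* We use induction on $\chi$. Atomic formulas and negations are immediate.

Consider $\forall A.\chi'$. Paths labelled by words of $L^*$ define $R_\Omega$, and the induction hypothesis applies to the tests in the automaton. So the formula fails at $x$ iff the automaton accepts a downward path from $x$, with tests read from the labels. If there is such a path, backward induction along it with (2) puts the initial state in $E(x)$. The converse holds because eventualities start fulfilling traces.

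Consider $\mathcal C_\jmath A$. The induction hypothesis gives $R_A=\widehat R_A$. If the formula is in $S(x)$, then $R_A\subseteq\jmath(x)$. If it is not, an occurrence in $N$ of the edge given by (L3) lies in $R_A\setminus\jmath(x)$. This completes the induction. Normality follows from $R_A=\widehat R_A$.

The condition $(y,y')\in\jmath(x)$ is MSO-definable in the labelled forest. By induction, so is every τPDL formula, and hence every MSO test. Since $N$ is fixed, the composition theorem for disjoint unions [22] reduces the test to a formula about $t$ alone. ∎

## 4 The Game-based Synthesis Algorithm

### 4.1 A Game for Type PDL

We first record how far a run has progressed towards the goal. Let $q_B$ be the initial state of the automaton associated with $\exists B.\mathtt{tt}$.

**Definition 4.1.** A *situation* is a triple $z=(\tau,D,\pi)$, where $\tau$ is an atom, $D\subseteq Q$, and $\pi$ is a state of $\mathcal P$. Its priority is that of $\pi$. It is *final* if some member of $D$ is fulfilled at $\tau$. It is *initial* if $\varphi_0\in S(\tau)$, $D=\{q_B\}$, and $\pi$ is the initial state. For an action $a$, put

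$$z\cdot(a,\tau')=\bigl(\tau',\ \{q'\mid q\xrightarrow{a}_\tau q'\text{ for some }q\in D\},\ \pi'\bigr),$$

where $\pi'$ is the successor of $\pi$ on $(S(\tau)\cap\Theta,a)$.

A run that starts with the atom of $z$ thus determines a sequence of situations. It *succeeds from $z$* if it halts in a final situation, or if it is infinite and satisfies the parity condition.

**Lemma 4.2.** *A run that succeeds from an initial situation is successful. For runs from the root of $t$ in $\mathcal M(t)$, with atoms read from the labels, the converse also holds.*

*Proof.* For infinite runs this is the definition. A finite run ends in a final situation iff the automaton of $B$ accepts its path, and then its endpoints are related by $R_B$. In a tree there is no other path between these endpoints. ∎

The game depends on the mode and on a set $U$ of situations. An action is *demonic* if the mode is strong and the action is not in $\mathit{Det}$. Otherwise it is *angelic*.

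Let $z$ have atom $\tau$, and let $X$ be a step for $\tau$. An action $a$ is *allowed* at $(z,X)$ if $\mathit{en}_a\in S(\tau)$ and $z\cdot(a,\tau')\in U$ for all $(a,\tau')\in X$. In that case $X$ contains an $a$-pair, by (2). A nonempty set $F\subseteq E(\tau)$ is *forced along $a$* in $X$ if no member of $F$ is fulfilled at $\tau$ and every pair in $X$ that carries $F$ has the letter $a$.

**Definition 4.3.** The game $\mathcal G(U)$ is played by Composer and Refuter. At the starting situation, Composer chooses a possibly empty set of its eventualities, called the *focus*.

In a round with situation $z$, atom $\tau$ and focus $F$, Refuter first presents a small step $X$ for $\tau$. Composer then makes one of the following moves.

- **Stop.** This requires $z$ to be final. Composer wins.
- **Call** an allowed action $a$. If $a$ is angelic, Composer chooses $(a,\tau')\in X$. If $a$ is demonic, Refuter chooses $\tau'$ such that $X\cup\{(a,\tau')\}$ is a step. The play continues at $z\cdot(a,\tau')$, where Composer chooses a new focus.
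- **Follow** the focus. This requires $F$ to be forced along an allowed angelic action $a$. Refuter chooses $\tau'$ such that $X\cup\{(a,\tau')\}$ is a step, $(a,\tau')$ carries $F$, and $z\cdot(a,\tau')\in U$. The play continues at $z\cdot(a,\tau')$ with focus $F\cdot(a,\tau')$.

Composer loses if she cannot move. She wins an infinite play if it has only finitely many calls, or if its situations satisfy the parity condition. We write $\mathrm{Win}(U)$ for the set of situations from which she wins.

Refuter can always move, by (L1) and because he can answer with a pair from $X$. A play that ends with infinitely many follow moves counts against him because he has postponed an eventuality forever.

To obtain a parity game, add a register holding the greatest priority seen since the last call. Give a call the priority in the register, and give every other move priority $0$. Both players then have positional strategies that win from all their winning positions [9, 23].

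### 4.2 The Algorithm

> **Procedure** $\mathtt{compose}$
>
> 1. Compute the live atoms, and let $U$ be the set of all situations.
> 2. In the strong cyclic mode only, repeat $U:=U\cap\mathrm{Win}(U)$ until $U$ is stable.
> 3. If some initial situation is outside $U\cap\mathrm{Win}(U)$, answer *no*.
> 4. Otherwise return the program below, built from a positional winning strategy of Composer in $\mathcal G(U)$.

Let $w$ be a state with the atom of $z$. A set $X\subseteq X(w)$ *represents* $w$ at $z$ if:

- whenever $X(w)$ has a $c$-pair whose atom contains the eventuality $q$, so does $X$;
- whenever $X(w)$ has a pair $(a,\tau')$ with $a\in\mathit{Act}$ and $z\cdot(a,\tau')\notin U$, so does $X$, for the same $a$.

Some such $X$ has at most $\beta$ pairs. By the first condition, every set between $X$ and $X(w)$ is a step.

Let $\widehat\tau$ be the conjunction of closure formulas and negated closure formulas that describes $\tau$. The only tests of the program are the formulas $\widehat\tau$ and $\exists c.\widehat\tau$, with $\Omega$ written for $h$. They determine $\tau(w)$ and $X(w)$.

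The program stores a winning position of Composer, starting from the initial situation with the observed atom. At a state $w$, it finds the first small set $X$ that represents $w$, and submits it as Refuter's move. If Composer stops, the program stops. If she calls or follows with $a$, it executes $a$ and observes the atom $\tau'$ of the new state. There are then two cases.

- If $\tau'$ is the atom that Composer chose, or a legal choice for Refuter when the choice is his, the program continues the play.
- Otherwise it *restarts*. It begins a new play at $z\cdot(a,\tau')$ if this situation is in $\mathrm{Win}(U)$, and it fails if not.

### 4.3 Examples

In both examples the task is terminating, $\mathit{Act}=\mathit{Det}=\{a,b\}$, and $B=\mathtt{tt}\Rightarrow p$. The precondition includes $\forall\Omega.(\mathit{en}_a\wedge\mathit{en}_b)$.

**Example 4.4.** Add the conjunct $\exists a^*b^*.p$. As long as $\exists b^*.p$ is false, the eventuality $\exists a^*b^*.p$ is forced along $a$, and Composer follows it. Once $\exists b^*.p$ is true, she stops if $p$ holds. Otherwise she calls $b$, focuses on $\exists b^*.p$, and follows it until $p$ holds. This strategy wins, and it corresponds to program (1).

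**Example 4.5.** Add instead the conjunct $\forall\Omega.\exists(a+b)^*.p$. Let $\tau$ be the atom of a state that satisfies the precondition and $\neg p$. Refuter can always present $\{(a,\tau),(b,\tau),(h,\tau)\}$. After one follow move, each member of the focus is fulfilled or is carried by both $a$ and $b$. So Composer cannot follow twice in a row, and she can never stop. The algorithm answers *no*.

With the infinitely many tests $\exists(a+b)^n.p$, one could follow a shortest path to $p$. The restriction to finitely many tests in Theorem 2.5 is therefore necessary.

## 5 Correctness and Complexity

### 5.1 Properties of Refutation Trees

We begin by bounding what a strategy can learn about a tree. Let the label of a node consist of its atom and the list of letters on its outgoing edges.

Fix a number $k$. The *theory* of a rooted labelled tree is the set of its MSO sentences of quantifier rank at most $k$. There are finitely many theories. For a node $x$, let $\lambda(x)$ consist of its label and the list of theories of the subtrees at its children. The *view* of $x$ is the word

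$$\lambda(x_0)\,j_1\,\lambda(x_1)\cdots j_n\,\lambda(x_n),$$

where $x_0,\dots,x_n=x$ is the path from the root and $x_r$ is the $j_r$-th child of $x_{r-1}$. Views are words over a finite alphabet.

We use two standard facts of the composition method [22]:

- (C1) The theory of the subtree at $x$ is determined by $\lambda(x)$.
- (C2) The truth value at $x$ of an MSO formula of quantifier rank at most $k$ is determined by the view of $x$.

A *policy* is any partial function from views to $\mathit{Act}\cup\{\mathsf{stop}\}$. Its runs from the root of a Hintikka tree are defined as for strategies. By Lemma 3.8 and (C2), every strategy acts from the roots of all the models $\mathcal M(t)$ as a single policy, provided that $k$ is large enough.

A Hintikka tree is *for $z$* if its root has the atom of $z$. A policy *wins* $(z,t)$ if its runs on $t$ meet the requirement of the mode, with success measured from $z$. The situation $z$ is *lost* if no policy wins $(z,t)$ for all Hintikka trees $t$ for $z$.

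**Lemma 5.1.** *For each lost situation $z$ there is a theory $\sigma(z)$ with the following property. For every policy $g$, some Hintikka tree $t$ for $z$ has theory $\sigma(z)$, and $g$ does not win $(z,t)$.*

*Proof.* Otherwise, each theory $\sigma$ has a policy $g_\sigma$ that wins on all Hintikka trees for $z$ with that theory. By (C1), the first letter of a view determines the theory of the whole tree. So the policies $g_\sigma$ combine into one policy that wins on all Hintikka trees for $z$. ∎

For the rest of this subsection, fix a set $U$ such that all situations outside $U$ are lost. Let $Z$ be the complement of $\mathrm{Win}(U)$. Fix a positional strategy with which Refuter wins from all his winning positions.

**Definition 5.2.** Let $z\in Z$, and let $F$ be a set of its eventualities. Consider the play in which Composer chooses $F$ and then follows for as long as the rules permit. This play is finite, because Refuter's strategy is winning.

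The *block* $K(z,F)$ is a finite tree with one *inner node* for each round, including the round in which following is no longer possible. The inner node of a round with situation $z'$ and step $X$ has these children:

1. the next inner node, if there is one, attached by the pair that Refuter chose;
2. for every other pair $(c,\tau')\in X$, a *hole* of sort $z'\cdot(c,\tau')$ if $c$ is an allowed angelic action, and a *side leaf* with atom $\tau'$ otherwise;
3. for every allowed demonic action $a$, a hole of sort $z'\cdot(a,\tau')$, where $\tau'$ is Refuter's answer to a call of $a$.

Each edge has the letter of its pair, and a hole has the atom of its sort. A side leaf is *critical* if $c\in\mathit{Act}$ and $z'\cdot(c,\tau')\notin U$.

Composer can reach every hole by a call, so all sorts are in $Z$. An inner node has at most $\beta+|L|\le2\beta$ children. They form a step, because each pair added to $X$ preserves (2). No letter in $\mathit{Det}$ is repeated: such a letter is angelic, and Refuter's answer to a follow along it must already be in $X$.

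**Definition 5.3.** A *refutation tree* from $z\in Z$ is built from a block $K(z,F)$ as follows.

- Each hole of sort $z'$ is filled with a block $K(z',F')$, to which the same rules apply, or with a Hintikka tree for $z'$. The root of such a Hintikka tree is an *exit*.
- Each side leaf is filled with a Hintikka tree that has its atom at the root. At a critical leaf with situation $z''$, this tree must have theory $\sigma(z'')$.

The construction may use infinitely many blocks. The result is *proper* if it is a Hintikka tree, that is, if all eventualities start fulfilling traces. It *traps* a policy $g$ if no path from the root to an exit has, on every edge, the letter that $g$ prescribes at the parent.

**Lemma 5.4.** *In a refutation tree from $z$:*

1. *If $a$ is allowed at an inner node, some $a$-child of that node is inner or an exit. If $a$ is also angelic, this holds for all its $a$-children.*
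2. *No run that stays on inner nodes succeeds from $z$.*

*Proof.* The first claim is immediate from Definition 5.2. A path of inner nodes is a play consistent with Refuter's strategy. So none of its situations is final. If the path is infinite, it passes through infinitely many blocks and hence has infinitely many calls. Since Refuter wins, it violates the parity condition. ∎

Exits may be needed to fulfil eventualities, but a policy that finds an exit may succeed. We must therefore place the exits so that traces reach them and the policy does not.

A *fragment* is a single hole, or a tree made of finitely many blocks with some holes left open. Its side leaves are filled as in Definition 5.3. A *selector* assigns at most one action to each inner node of a fragment. It *reaches* a hole if every edge on the path to that hole has the assigned letter. A trace *escapes* a family of selectors if it is fulfilling, or ends at the root of a side tree, or ends at a hole that none of the selectors reaches.

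**Lemma 5.5.** *For every $m$ and $z\in Z$, there is a fragment $G_z$, beginning with a block for $z$, with the following property. For every family of fewer than $2^m$ selectors, each eventuality of the root starts a trace that escapes the family.*

*Proof.* For each nonempty set $F$ of eventualities of $z$, we first construct a fragment $K^m(z,F)$ in which, for every such family, *some* member of $F$ starts an escaping trace. For $m=0$ the family is empty, and a single hole suffices.

For $m+1$, begin with $K(z,F)$. Let $y$ be its last inner node, with step $X$ and focus $F_y$. The set $F_y$ is nonempty, and each of its members is the end of a trace that starts in $F$. If one of them is fulfilled, or is carried to a side leaf, the block itself suffices.

Otherwise, some pair of $X$ carries $F_y$, and every such pair has an allowed angelic letter. Composer cannot follow at $y$, so two of these pairs have different letters $a_1$ and $a_2$. They lead to holes of sorts $z_1,z_2$ and carry $F_y$ to nonempty sets $F_1,F_2$. Fill these holes with $K^m(z_1,F_1)$ and $K^m(z_2,F_2)$.

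Given fewer than $2^{m+1}$ selectors, there is an $r\in\{1,2\}$ such that fewer than $2^m$ of them assign $a_r$ to $y$. The other selectors reach no hole of $K^m(z_r,F_r)$. The induction hypothesis gives an escaping trace from $F_r$, and this extends backwards to a trace from $F$.

To obtain $G_z$, start with $K(z,\emptyset)$ and treat the eventualities $q$ of the root in turn. Prolong a trace from $q$ until it is fulfilling, reaches a side tree, or reaches a hole. If it reaches a hole of sort $z'$ in state $q'$, fill that hole with $K^m(z',\{q'\})$. The required property now holds for $q$.

Later fillings preserve the property. Indeed, a trace that ends at a hole reached by no selector can be prolonged through any fragment placed there, and no selector reaches a hole of that fragment. ∎

A policy is *finite-state* if it is computed by a finite deterministic automaton that reads views.

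**Lemma 5.6.** *For every $z\in Z$ and finite-state policy $g$, some proper refutation tree from $z$ traps $g$.*

*Proof.* Let the automaton of $g$ have $s$ states, and let $H$ be the number of maps from $Z$ to theories. Choose $m$ with $2^m>sH$, and take the fragments $G_z$ of Lemma 5.5 for all $z\in Z$.

Consider a state $e$ of the automaton and a map $\gamma$ from $Z$ to theories. Suppose that each hole of $G_z$ of sort $z'$ holds a tree with theory $\gamma(z')$. By (C1), this determines $\lambda(x)$ at every inner node $x$ of $G_z$. Running the automaton from $e$ at the root therefore defines a selector. There are at most $sH$ selectors of this kind, however large $G_z$ is. Call a hole *watched* if one of them reaches it.

We define trees $t_z^j$ for $z\in Z$ and $0\le j\le H$. Let $t_z^0$ be any Hintikka tree for $z$. For $j\ge1$, obtain $t_z^j$ from $G_z$ by filling each hole of sort $z'$ with

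$$\begin{cases}t_{z'}^{H}&\text{if the hole is watched,}\\[2pt] t_{z'}^{\,j-1}&\text{otherwise.}\end{cases}$$

Every $G_z$ has an inner root, so these equations have a unique solution. We say that the top copy of $G_z$ in $t_z^j$ has *level* $j$. The tree $t_z^H$ is a refutation tree whose exits are the roots of the copies of the trees $t_{z'}^0$.

*The tree is proper.* We show by induction on $j$ that each eventuality at the root of each $t_z^j$ starts a fulfilling trace. This is clear for $j=0$. For $j\ge1$, Lemma 5.5 gives a trace that is fulfilling, or enters a side tree, or ends at an unwatched hole. Side trees are Hintikka trees, and at an unwatched hole the induction hypothesis applies.

A trace from any other inner node can be prolonged until it is fulfilling, enters a side tree, or reaches the root of some $t_{z'}^{j}$. So all eventualities start fulfilling traces.

*The tree traps $g$.* Let $\gamma_j$ map each $z$ to the theory of $t_z^j$. The watched holes are filled in the same way at every level. By (C1), there is therefore one function $\Gamma$ with $\gamma_{j+1}=\Gamma(\gamma_j)$ for all $j<H$.

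Two of the $H+1$ maps coincide, say $\gamma_j=\gamma_{j'}$ with $j<j'$. Applying $\Gamma$ to both sides $H-j'$ times gives

$$\gamma_l=\gamma_H,\qquad\text{where } l=H-(j'-j)<H.$$

In a copy of a fragment at level $l+1$, every hole of sort $z'$ thus holds a tree with theory $\gamma_H(z')$, whether or not it is watched. Whatever state the automaton has on entering this copy, $g$ acts there as one of the selectors defined above. It can leave the copy only for a side tree or through a watched hole, and a watched hole leads back to level $H$.

Levels decrease by one at a time. So a path from the root to an exit must leave some copy at level $l+1$ through an unwatched hole. No path prescribed by $g$ does this. ∎

We now remove the bound on memory. We use Rabin's results [20], with parity acceptance [9]. The MSO-definable sets of trees are those recognized by nondeterministic parity tree automata, and every nonempty such set contains a regular tree. Reading a policy as a tree is a standard device in synthesis with incomplete information [16].

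**Lemma 5.7 (Trapping Lemma).** *For every $z\in Z$ and every policy $g$, some proper refutation tree from $z$ traps $g$.*

*Proof.* Regard a policy as a labelling of the full tree of words over the alphabet of views, with an extra label for "undefined". Regular labellings give finite-state policies. We show that the set $\mathcal T$ of labellings trapped by some proper refutation tree from $z$ is recognizable. Its complement is then recognizable and, by Lemma 5.6, has no regular member. So the complement is empty.

Annotate each node $x$ of a proper refutation tree from $z$ with $\lambda(x)$ and with the role of each child: inner, exit, or neither. The set of annotated trees is MSO-definable. Indeed, there are finitely many blocks, so a division into blocks can be guessed, and theories and fulfilment are definable. The set is nonempty by Lemma 5.6. Let $\mathcal N$ be a nondeterministic parity automaton for it, with all states that accept no tree removed.

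An automaton for $\mathcal T$ simulates $\mathcal N$ on the inner nodes that $g$ reaches. It starts at the empty word in the initial state of $\mathcal N$. At a word $v$, in a state $e$, it proceeds as follows.

1. It guesses a transition of $\mathcal N$ from $e$, including an annotation with a view letter $\lambda$.
2. It moves to $v\lambda$ and reads $g(v\lambda)$.
3. If this value is an action $a$ and some $a$-child is annotated as an exit, it rejects. Otherwise, for each inner $a$-child $j$, it sends the state that the transition assigns to $j$ to the word $v\lambda j$.

All other directions are accepted without further checks. The priorities are those of $\mathcal N$.

An accepting run of $\mathcal N$ on a tree that traps $g$ restricts to an accepting run of this automaton. Conversely, an accepting run of this automaton describes an upper part of an annotated tree, together with a partial run of $\mathcal N$. Complete each unexplored child by a tree accepted from the state assigned to it. Then $\mathcal N$ accepts the whole tree. It is therefore a proper refutation tree whose views are the guessed ones, and it traps $g$ by the check in step 3. ∎

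### 5.2 Soundness

**Theorem 5.8 (Soundness).** *If $\mathtt{compose}$ returns a program, that program solves the task.*

*Proof.* Start the program at a state satisfying $\varphi_0$. By Lemma 3.4, all atoms that it observes are live. Until it fails, it stores a winning position of Composer whose situation is that of the run so far. Restarts do not affect this property. It executes only allowed actions, and these are enabled.

For a nonempty focus $F$ at a state $w$, let $d(w,F)$ be the least length of a fulfilling trace in the model that starts at $w$ with a member of $F$. This number is finite.

Suppose that Composer follows along $a$, with $X$ representing $w$. Then $d(w,F)>0$. Let a shortest fulfilling trace continue with the letter $c$ to $(w',q')$. Since $X$ represents $w$, it has a $c$-pair whose atom contains $q'$. That pair carries $F$, so $c=a$. Also $z\cdot(a,\tau(w'))\in U$, because $a$ is allowed and $X$ represents $w$. Thus $\tau(w')$ is a legal answer for Refuter, and moving to $w'$ decreases $d$.

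Call a continuation of a run *faithful* if it takes:

- any successor at a demonic call;
- a successor with the chosen atom at an angelic call;
- a successor as in the previous paragraph at a follow move.

A faithful continuation exists whenever the program has not failed. It involves no restart, so it is a play won by Composer. It cannot end with infinitely many follow moves, since these decrease $d$. Hence it halts in a final situation or satisfies the parity condition. By Lemma 4.2, the whole run is successful.

This proves the weak case. In the strong mode, angelic actions are deterministic, so every run is faithful. In the strong cyclic mode, $U\subseteq\mathrm{Win}(U)$. Every outcome of an allowed action has its situation in $U$, because $X$ represents the current state. So the program never fails, and every finite prefix of a run has a faithful continuation. ∎

### 5.3 Completeness

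**Lemma 5.9.** *Suppose that all situations outside $U$ are lost, and that $U$ contains all situations unless the mode is strong cyclic. Then all situations outside $\mathrm{Win}(U)$ are lost.*

*Proof.* Let $z\notin\mathrm{Win}(U)$, and let $g$ be a policy. By Lemma 5.7, some proper refutation tree $t$ from $z$ traps $g$.

In the strong and weak modes, every enabled action is allowed. In the strong mode, Lemma 5.4(1) and trapping give a run that stays on inner nodes. In the weak mode all actions are angelic, so all runs stay on inner nodes. In both cases, Lemma 5.4(2) shows that $g$ does not win $(z,t)$.

In the strong cyclic mode, all actions are again angelic. If all runs stay on inner nodes, none succeeds, and $g$ does not win $(z,t)$. Otherwise, some run leaves the inner nodes from a node $x$ by an enabled action $a$. No exit is reached, so by Lemma 5.4(1) the action $a$ is not allowed at $x$. Hence $x$ has a critical $a$-child $y$. Its situation $z'$ is outside $U$, and its subtree has theory $\sigma(z')$.

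Let $v$ be the view of $x$, and let $y$ be its $j$-th child. Define the policy $g'$ by $g'(u)=g(v\,j\,u)$. By Lemma 5.1, there is a Hintikka tree $t'$ for $z'$, with theory $\sigma(z')$, such that $g'$ does not win $(z',t')$.

Replace the subtree at $y$ by $t'$. The result is a Hintikka tree, since every trace that reaches $y$ can be completed in $t'$. By (C1), the view of $x$ is unchanged, so a run of $g$ still reaches $y$. From there it can be continued to a finite prefix with no extension that succeeds from $z$. So $g$ does not win on the modified tree. ∎

**Theorem 5.10 (Completeness).** *Suppose that $\mathtt{compose}$ answers no. Then for every strategy there is a Hintikka tree $t$ whose root satisfies $\varphi_0$ in $\mathcal M(t)$, and at whose root the strategy violates the requirement of the mode.*

*Proof.* Choose $k$ so that the strategy acts as a policy. Initially there are no situations outside $U$. By Lemma 5.9, each update in line 2 preserves the property that all situations outside $U$ are lost. One more application shows that, in line 3, all situations outside $U\cap\mathrm{Win}(U)$ are lost. Some initial situation is among them. Lemmas 3.8 and 4.2 give the conclusion. ∎

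### 5.4 Complexity

**Theorem 5.11 (Complexity).** *The procedure $\mathtt{compose}$ runs in exponential time. In each mode, solvability is ExpTime-hard already for terminating tasks with $\mathit{Det}=\emptyset$.*

*Proof.* Let $n$ be the size of the task. The numbers $|\Phi|$, $|Q|$ and $\beta$ are polynomial in $n$. So there are $2^{n^{O(1)}}$ atoms, small steps, foci and situations, and the parity game has size $M=2^{n^{O(1)}}$. It has $O(n)$ priorities. Its winning regions and strategies can therefore be computed in time $M^{O(n)}=2^{n^{O(1)}}$ [23].

Every repetition of line 2 but the last removes a situation. The returned program has exponentially many instructions for each game position, and can be written out within the same time bound.

For hardness, let $\varphi_0$ be a PDL formula and put $B=\mathtt{ff}$. No run of this terminating task is successful. So the task is solvable iff $\varphi_0$ is unsatisfiable, which is an ExpTime-hard question [10]. ∎

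Theorems 5.8, 5.10 and 5.11 together prove Theorem 2.5. In two of the modes, we can also show that programs of exponential size are unavoidable.

**Proposition 5.12.** *In the strong and strong cyclic modes, there are solvable terminating tasks of size $O(n)$ for which every solving program has at least $2^n$ instructions.*

*Proof.* Take $\mathit{Det}=\emptyset$ and

$$\varphi_0=\mathit{en}_a\wedge\forall a.\Bigl(\mathit{en}_b\wedge\mathit{en}_c\wedge\bigvee_{j=1}^n r_j\Bigr),\qquad B=\sum_{j=1}^n\bigl(p_j\,a\,r_j\,b+(\neg p_j)\,a\,r_j\,c\bigr).$$

A program can record the values of the $p_j$, execute $a$, find a true $r_j$, and finish with $b$ or $c$ accordingly.

For the lower bound, take a model with a state $u_P$ for each $P\subseteq\{1,\dots,n\}$, where $p_j$ holds iff $j\in P$. Every $u_P$ has the same $a$-successors $v_1,\dots,v_n$, and $r_j$ holds only at $v_j$. Each $v_j$ has a $b$-edge to one sink and a $c$-edge to another. There are no further atomic transitions, and all capability statements hold.

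At $u_P$, a solving program must execute $a$. If it continued at the same instruction for two sets $P\ne P'$, it would behave identically in both cases at $v_j$, for $j$ in their symmetric difference. But it has to halt at different sinks. ∎

Finally, we obtain an effective form of the Gurevich–Shelah theorem.

**Corollary 5.13.** *Let $\varphi$ be a PDL formula over $a,b$. Let $\mathcal K$ be the class of labelled infinite binary trees, with directions $a,b$, whose root satisfies $\varphi$. The following questions are decidable in exponential time:*

1. *Is there an MSO formula that defines, in every tree of $\mathcal K$, a single node satisfying $p$?*
2. *Is there an MSO formula that defines, in every tree of $\mathcal K$, a branch accepted by a given deterministic parity automaton reading labels and directions?*

*Proof.* Take $\mathit{Act}=\mathit{Det}=\{a,b\}$ and $\varphi_0=\varphi\wedge\forall\Omega.(\mathit{en}_a\wedge\mathit{en}_b)$. For the first question, use the terminating task with $B=\mathtt{tt}\Rightarrow p$. For the second, use $B=\mathtt{ff}$ and the given automaton.

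A tree of $\mathcal K$ becomes a model if $R_\Omega$ and every $\imath(w)$ are taken to be the reflexive descendant relation. The unique run of a program on this model is MSO-definable. So a positive answer of $\mathtt{compose}$ yields the required formula.

Conversely, suppose that such a formula exists. If the root of $t$ satisfies $\varphi_0$ in $\mathcal M(t)$, then the nodes reachable from it by $a$ and $b$ form a tree of $\mathcal K$. This tree is MSO-definable from any of its nodes. A strategy with MSO tests can therefore walk to the defined node and stop, or walk along the defined branch. By Theorem 5.10, $\mathtt{compose}$ does not answer no. ∎

## 6 Conclusions and Further Work

Deciding whether an agent can compose services into a process of a given type is ExpTime-complete, like the satisfiability problem of τPDL. The proof also gives a subformula property for synthesis. A program needs to observe only the atoms of the current state and of its successors. Further MSO tests, finite in number, and unbounded memory do not solve any additional task.

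Three restrictions remain. First, specifications may not use converse or the backward possibility operator of [12], although the tests of a strategy may. With deterministic actions, an eventuality could then leave a node and return to it, so the notion of a forced focus would have to change. Second, our programs may test every symbol of the specification. When some symbols are private, one would like to decide whether a program exists whose tests use only the public ones. Third, our programs are flowcharts. We have not determined when a task can be solved by a structured while-program without auxiliary variables, the kind of program used in KARO.
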